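\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Recursive Extension of Neighbor Embeddings and the\\
$\log^2 n$ Perplexity Threshold for t-SNE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The t-SNE method draws a sample of $n$ points in the plane by minimizing a loss
with two free parameters per point. Its optimal loss was known to converge to the
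population optimum when the perplexity $K$ is proportional to $n$, with no rate.
In this paper, we determine how large the perplexity has to be, up to powers of
$\log\log n$. We design a procedure named Recursive Extension, which turns any
embedding of the sample into an embedding of the whole population with the same
normalized picture. Under regularity conditions on the neighbor weights, the loss
increases by $O(\log n\,\log^{3/2}K/\sqrt K)$. Conversely, we construct
distributions obeying the same conditions on which t-SNE overfits by
$\Omega(\log(n/K)/\sqrt K)-O(\log\log n)$. The threshold for uniform consistency
is therefore $K=(\log n)^{2+o(1)}$. For perplexity proportional to $n$, our bound
gives the rate $n^{-1/2}$ up to logarithms, and this exponent is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the statistical error of t-SNE \citep{maaten}, which places data points
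$X_1,\dots,X_n$ at locations $Y=(y_1,\dots,y_n)$ in the plane by solving
\begin{equation}\label{eq:problem}
L_n^*=\inf_{Y\in(\RR^2)^n}\bigg\{\cL_n(Y)\equiv\sum_{i\ne j}P_{ij}
\log\frac{P_{ij}}{w(y_i,y_j)/\sum_{k\ne l}w(y_k,y_l)}\bigg\},
\qquad w(y,y')=\frac1{1+|y-y'|^2}.
\end{equation}
Here $P_{ij}=(P_{j|i}+P_{i|j})/(2n)$, and the row $P_{\cdot|i}$ is a distribution
on the points other than $i$. It is computed from a dissimilarity $\varrho$,
usually the squared Euclidean distance, and a \emph{perplexity} $K\in[2,n-1]$.
Two constructions are in common use:
\begin{itemize}
\item \textbf{Gaussian affinities}, where
$P_{j|i}\propto\exp(-\beta_i\varrho(X_i,X_j))$ and $\beta_i>0$ is chosen so that
the row has entropy $\log K$. This determines the row uniquely. If there is no
such $\beta_i$, we take the uniform row.
\item \textbf{Nearest-neighbor affinities}, where $K$ is an integer and the row
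is uniform on the $K$ points closest to $X_i$ \citep[see][]{bohm}.
\end{itemize}

Suppose that the data are independent draws from a distribution $\mu$ on a
standard Borel space $\Omega$. A neighborhood then covers a fraction $1/M$ of the
population, where
\[
M=(n-1)/K .
\]
Each construction has a population version at this resolution, a symmetric density
$p(x,x')$ with respect to $\mu\otimes\mu$ (Definition \ref{def:aff}). An
\emph{embedding of the population} is a joint law $\gamma$ of $(X,y)$ on
$\Omega\times\RR^2$ with $X\sim\mu$, and its \emph{picture} is the law of $y$.
With $(X,y)$ and $(X',y')$ drawn independently from $\gamma$, the population
problem is
\begin{equation}\label{eq:population}
L^*=\inf_\gamma\bigg\{\cL(\gamma)\equiv
\EE\bigg[p(X,X')\log\frac{p(X,X')}{w(y,y')/\EE w(y,y')}\bigg]\bigg\}.
\end{equation}

The gap $L^*-L_n^*$ measures how much t-SNE gains by fitting accidents of the
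sample. It is difficult to bound for three reasons. Every point has its own
parameters, so there is no fixed hypothesis class. The locations and the loss are
unbounded. Finally, attraction acts along a sparse graph, while the normalizing
sum couples all pairs. \citet{auffinger} proved that $L_n^*$ converges to the
population optimum when $K$ is proportional to $n$ and $\mu$ has a regular density
on a fixed Euclidean space. In practice $K$ is often far smaller than $n$. To our
knowledge, it has remained open which perplexities make $L_n^*-L^*$ tend to zero,
and at what rate. We show that the threshold is $\log^2n$, up to powers of
$\log\log n$. Table \ref{table} summarizes the bounds.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Result & $K\asymp n$ & $K=o(n)$\\ \hline\hline
\citet{auffinger} & $o(1)$ & unknown\\ \hline
\textbf{Upper bound (this work)} & $n^{-1/2}\log^{5/2}n$
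 & $K^{-1/2}\log n\,\log^{3/2}K$\\ \hline
\textbf{Lower bound (this work)} & $n^{-1/2}$
 & $K^{-1/2}\log M-O(\log\log M)$\\ \hline
\end{tabular}
\caption{Orders of $|L_n^*-L^*|$ for Gaussian affinities. The parameters $A$ and
$D$ of \S\ref{sec:algo} are held fixed, and the lower bounds require $K$ and $M$
to exceed an absolute constant.}
\label{table}
\end{table}

\medskip\noindent\textbf{Related Works }
\citet{arora} and \citet{linderman} prove that the early iterations of t-SNE reveal
well-separated clusters. \citet{murray} and \citet{calder} derive continuum
energies for shrinking neighborhoods, and the former show that the unscaled
embeddings have no consistent limit in that regime. Our benchmark
\eqref{eq:population} keeps the resolution $1/M$ of the sample. It thus separates
sampling error from the question of what happens as $M\to\infty$.

Subsampling an optimization problem with one label per point is a classical
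subject for constraint satisfaction \citep{alon}. \citet{mathieu} extend a solution
on a sample gradually, by best responses. The optimal sample size was recently
found for Max-Cut by \citet{bender}, and for fixed arity and alphabet by
\citet{bei}. The latter also show that the max-cut fraction is preserved as soon as
the average degree of the sample diverges. Our lower bound shows that the
analogous statement for the t-SNE loss is false.

We borrow several techniques. Our recursion is a conditional gradient iteration
over couplings, as used for Gromov--Wasserstein problems by \citet{vayer}, here
started from the sample. Treating the normalizer as a free parameter is familiar
in neighbor embedding \citep{damrich}. Bounding metric entropy by random
sparsification is Maurey's method \citep{pisier}. Replacing a dual potential by a
semiconvex one in order to use the entropy of convex functions is standard in
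statistical optimal transport \citep{chizat,hundrieser}.

\medskip\noindent\textbf{Contributions }
We make three contributions. First, we prove an extension theorem that holds
simultaneously for all embeddings of the sample, including the local minima found
in practice. Second, we deduce a convergence rate for the optimal loss. The main
ingredient is an entropy bound in which each retained point costs $O(\log K)$ bits,
although writing down its location would take order $\log n$ bits. Third, we prove
that the remaining factor $\log n$ is necessary, which locates the threshold.

\medskip\noindent\textbf{Notational Conventions }
Logarithms are natural and $|\cdot|$ is the Euclidean norm. We write
\[
c(y,y')=\log(1+|y-y'|^2),\qquad
Z(Y)=\frac1{n(n-1)}\sum_{i\ne j}w(y_i,y_j),\qquad
h=\EE[p(X,X')\log p(X,X')].
\]
The empirical measure of the sample is $\mu_n$. We set $\cY=[0,n^2]^2$ and
$\Lambda=\log(1+2n^4)$, so that $0\le c\le\Lambda$ on $\cY\times\cY$. The letter
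$C$ denotes a positive constant that may change between occurrences and depends at
most on the parameter $A$ of Assumption \ref{as:reg}.

\medskip\noindent\textbf{Organization }
\S\ref{sec:algo} gives the assumptions and the procedure, \S\ref{sec:rate} states
the results, and \S\ref{sec:conclusion} concludes. The theorems are proved in
\S\ref{sec:proofs} and the auxiliary lemmas in \S\ref{sec:aux}.

\section{Recursive Extension for t-SNE}\label{sec:algo}

We first define the population affinities.

\begin{definition}[Population affinities]\label{def:aff}
Let $\varrho:\Omega^2\to[0,\infty)$ be measurable. In the Gaussian case,
$p(\cdot|x)$ is the $\mu$-density proportional to $\exp(-\beta(x)\varrho(x,\cdot))$,
where $\beta(x)>0$ satisfies $\int p(x'|x)\log p(x'|x)\,d\mu(x')=\log M$. In the
nearest-neighbor case, $p(x'|x)=M\mathbf 1\{\varrho(x,x')\le r(x)\}$, where $r(x)$
is a $1/M$ quantile of $\varrho(x,X')$. In both cases
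$p(x,x')=(p(x'|x)+p(x|x'))/2$.
\end{definition}

The entropy constraint allows a Gaussian row to put much of its mass on a set too
small for the sample to hit. The following assumption excludes this and makes the
choice of bandwidth stable.

\begin{assumption}[Regular rows]\label{as:reg}
In the Gaussian case, there is $A\ge1$ such that for almost every $x$ the number
$\beta(x)$ exists and $\xi=p(\cdot|x)/M$ satisfies
\begin{equation}\label{eq:reg}
\xi\le A\ \text{ a.e.},\qquad M\int\xi^{1/2}\,d\mu\le A,\qquad
M\int\xi\log^2\xi\,d\mu\ge1/A .
\end{equation}
In the nearest-neighbor case, we assume only that $\varrho(x,X')$ has no atoms for
almost every $x$, and we set $A=1$.
\end{assumption}

After a change on a null set, $p(x,x')\le AM$ everywhere. Some points may be
neighbors of very many others, and one more parameter records this.

\begin{definition}[Hubness]
Let $\deg(x)=\int p(x,x')\,d\mu(x')$ and $D=\int\deg^2d\mu$.
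\end{definition}

Since $\int\deg\,d\mu=1$, we always have $1\le D\le AM$. As an example, let
$\varrho$ be the squared distance on a compact $d$-dimensional manifold, let $\mu$
have a density bounded above and below, and let $M\ge2$. Then
$\beta(x)\asymp M^{2/d}$, and $A$ and $D$ are bounded independently of $n$ and $K$.
They do depend on $d$. The geometry of the data enters our bounds only through these
two parameters.

For finite measures $\sigma,\sigma'$ on $\Omega\times\cY$, define the attraction
field and the attraction energy
\[
\varphi_\sigma(x,y)=\int p(x,x')\,c(y,y')\,d\sigma(x',y'),\qquad
\ip{\sigma}{\sigma'}=\int\varphi_\sigma\,d\sigma' .
\]
The second is a symmetric bilinear form, and
$\cL(\gamma)=h+\ip\gamma\gamma+\log\EE w(y,y')$ for embeddings into $\cY$.

Algorithm \ref{alg} first normalizes the picture. It rescales it, so that the
diagonal terms omitted from $Z(Y)$ become negligible, and it narrows any extremely
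wide empty strip. It then replaces the sample by the population a little at a time.
The picture stays fixed during this second phase, so only the attraction has to be
tracked. The procedure uses $\mu$, and its role is to construct the embedding that
our theorems require.

\begin{algorithm}[t]
\caption{Recursive Extension}\label{alg}
\begin{algorithmic}[1]
\REQUIRE sample $X_1,\dots,X_n$ and any embedding $Y$
\STATE Set $b=1/Z(Y)$, $B=M\sqrt K$, $\eta=n^{-3}$ and $T=n^4$
\STATE Multiply $Y$ by $\sqrt{B/(b+B)}$ and set $\widetilde b=bB/(b+B)$
\STATE In each coordinate, sort the points, shorten to $n$ every consecutive gap
longer than $n$, and translate the minimum to $0$; call the result
$\widetilde Y\in\cY^n$
\STATE Set $\nu=\frac1n\sum_i\delta_{\widetilde y_i}$ and
$\sigma_0=\frac1n\sum_i\delta_{(X_i,\widetilde y_i)}$
\FOR{$t=0$ \TO $T-1$}
\STATE Let $\gamma_t$ minimize $\ip{\sigma_t}{\gamma}$ over couplings $\gamma$ of
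$\mu$ and $\nu$
\STATE Update $\sigma_{t+1}=\sigma_t+\eta(\gamma_t-\sigma_t)$
\ENDFOR
\RETURN $\bar\gamma=(\sigma_T-\alpha_T\sigma_0)/(1-\alpha_T)$, where
$\alpha_t=(1-\eta)^t$
\end{algorithmic}
\end{algorithm}

\section{Convergence Rate Analysis}\label{sec:rate}

Our upper bounds are stated in terms of
\begin{equation}\label{eq:rate}
\ep_{n,K}=\frac{\log n\;\log^{3/2}K\;\log^{1/2}(2D)}{\sqrt K}.
\end{equation}

\begin{theorem}[Extension of every embedding]\label{thm:extension}
Under Assumption \ref{as:reg}, there is a function $\Xi\ge0$ of the sample with
$\EE\,\Xi\le C\ep_{n,K}$ for which the following holds. For every
$Y\in(\RR^2)^n$, Algorithm \ref{alg} returns an embedding $\bar\gamma$ of the
population whose picture is exactly $\frac1n\sum_i\delta_{\widetilde y_i}$, and
\[
\cL(\bar\gamma)\le\cL_n(Y)+\Xi .
\]
\end{theorem}

The error $\Xi$ does not depend on $Y$, so the theorem applies to the output of any
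optimizer.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption \ref{as:reg}, $\EE|L_n^*-L^*|\le C\ep_{n,K}$.
\end{theorem}

Together, the two theorems say that a nearly optimal picture of the sample is,
after normalization, the picture of a nearly optimal embedding of the population.
For nearest-neighbor affinities we have $A=1$ and $D\le n$. The error is then
$O((\log n\log K)^{3/2}/\sqrt K)$ with an absolute constant, for every distribution
without ties and in every dimension.

The value $L^*$ depends on $n$ and $K$ only through $M$. Theorem \ref{thm:upper}
therefore also shows that subsampling nearly preserves the optimal loss when the
perplexity is reduced in proportion, as long as \eqref{eq:rate} is small for the
subsample. Subsampling and scaling the perplexity with $n$ are both used in practice
\citep{kobak}.

We turn to lower bounds. They hold for the standard form of t-SNE.

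\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $A_0,C_0$ such that the following holds for Gaussian
affinities whenever $K,M\ge C_0$. All distributions below satisfy Assumption
\ref{as:reg} with $A,D\le A_0$, and $\varrho$ is a squared Hilbert distance.
\begin{enumerate}[(i)]
\item There is a distribution for which
\[
L^*-\EE L_n^*\ge\frac{\log M}{20\sqrt K}-\log\log M-C_0 .
\]
\item There are two distributions such that every estimator of $L^*$ from $n$
samples has expected absolute error at least $\log M/(C_0\sqrt n)$ on one of them.
\end{enumerate}
\end{theorem}

Part (i) explains the threshold. A point halfway between two clusters has, by
chance, an excess of order $\sqrt K$ neighbors in one of them. Placing it there
shortens a fraction of order $K^{-1/2}$ of its edges, and each shortened edge saves
about $\log M$.

\begin{corollary}[Perplexity threshold]\label{cor:threshold}
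Fix $A\ge A_0$. Let $E(n,K)$ be the supremum of $\EE|L_n^*-L^*|$ over all
$(\Omega,\mu,\varrho)$ whose Gaussian affinities satisfy Assumption \ref{as:reg}
and $D\le A$. Then, as $n\to\infty$,
\[
E(n,K)\to0\ \text{ if }\ K=\omega\big(\log^2n\,(\log\log n)^3\big),\qquad
E(n,K)\to\infty\ \text{ if }\ C_0\le K=o\Big(\frac{\log^2n}{(\log\log n)^2}\Big).
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have shown that a perplexity of order $\log^2n$ is necessary and sufficient for
uniform consistency of the planar t-SNE loss, up to powers of $\log\log n$. Above
this threshold, every picture of the sample extends to the population. Our bounds
leave the powers of $\log\log n$ open, as well as the exact rate when
$\log^2n\ll K\ll n$. The distributions in Theorem \ref{thm:lower} depend on $n$, so
a smaller perplexity may suffice for a fixed distribution.

\appendix

\section{Detailed Analysis of the Main Theorems}\label{sec:proofs}

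The upper bounds rest on one key lemma. Consider all functions
\begin{equation}\label{eq:F}
F(x)=\min_{y\in S}\{\varphi_\sigma(x,y)+R(y)\},
\end{equation}
where $S\subset\cY$ is finite and nonempty, $R:S\to\RR$ has minimum zero, and
$\sigma$ is a measure on $\Omega\times S$ whose first marginal is at most
$\mu+\mu_n$. Define
\[
\Delta=\sup_F\int F\,d(\mu-\mu_n).
\]
Taking $\sigma=0$ shows that $\Delta\ge0$. The supremum is measurable, since $p$ is
bounded and $L^1(\mu)$ is separable.

\begin{lemma}[Uniform deviation]\label{lem:key}
$\EE\Delta\le C\ep_{n,K}$.
\end{lemma}

Two simpler lemmas handle the normalization and the affinities. For a nonnegative
matrix $W$ and $b>0$, put
\[
\Psi_W(Y,b)=\sum_{i\ne j}W_{ij}\big(c(y_i,y_j)-\log b\big)+bZ(Y)-1 .
\]

\begin{lemma}[Error induced by normalization]\label{lem:norm}
For any $Y$ and any $b\ge1$, lines 2 and 3 of Algorithm \ref{alg} give
$\widetilde Y\in\cY^n$ and $\widetilde b\in[1/2,B]$ with
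\[
\Psi_W(\widetilde Y,\widetilde b)\le\Psi_W(Y,b)
+\sum_{i\ne j}W_{ij}\log\Big(1+\frac{b\,w(y_i,y_j)}B\Big)+\frac1n .
\]
\end{lemma}

\begin{lemma}[Error induced by the affinities]\label{lem:aff}
Let $P^\circ_{ij}=p(X_i,X_j)/(n(n-1))$ and
\[
e_1=\sum_{i\ne j}|P_{ij}-P^\circ_{ij}|,\qquad
e_2=\Big|\sum_{i\ne j}P_{ij}\log\big(n(n-1)P_{ij}\big)-h\Big| .
\]
Then $\EE e_1\le C/\sqrt K$ and $\EE e_2\le C\log n/\sqrt K$.
\end{lemma}

We repeatedly use $\log z\le bz-1-\log b$, with equality at $b=1/z$. It gives
\begin{equation}\label{eq:linear}
h+\Psi_P\big(Y,1/Z(Y)\big)-e_2\le\cL_n(Y)\le h+\Psi_P(Y,b)+e_2
\qquad\text{for all }b>0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:extension}}

\begin{proof}
\begin{enumerate}[(i)]
\item We first bound one step of the recursion. By induction,
$\sigma_t=\alpha_t\sigma_0+(1-\alpha_t)\bar\gamma_t$ for some coupling
$\bar\gamma_t$ of $\mu$ and $\nu$. In particular $\bar\gamma=\bar\gamma_T$ has
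picture $\nu$. Let $S$ be the finite support of $\nu$. The minimum in line 6 is
attained, by weak-$*$ compactness of the conditional probabilities in
$L^\infty(\mu)$. Kantorovich duality gives
\[
\ip{\sigma_t}{\gamma_t}=\sup_{R:S\to\RR}\Big\{\int\min_{y\in S}
\{\varphi_{\sigma_t}(x,y)+R(y)\}\,d\mu(x)-\int R\,d\nu\Big\}.
\]
We may assume $\min R=0$. Replacing $\mu$ by $\mu_n$ costs at most $\Delta$.
Choosing $y=\widetilde y_i$ for $x=X_i$ then cancels $R$, so
$\ip{\sigma_t}{\gamma_t}\le\ip{\sigma_t}{\sigma_0}+\Delta$. Optimality also gives
$\ip{\sigma_t}{\gamma_t}\le\ip{\sigma_t}{\bar\gamma_t}$. Averaging the two bounds
with weights $\alpha_t$ and $1-\alpha_t$,
\[
\ip{\sigma_t}{\gamma_t}\le\ip{\sigma_t}{\sigma_t}+\alpha_t\Delta .
\]

\item On probability measures the form takes values in $[0,AM\Lambda]$. Expanding
the update therefore gives
\[
\ip{\sigma_{t+1}}{\sigma_{t+1}}\le\ip{\sigma_t}{\sigma_t}
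+2\eta\alpha_t\Delta+\eta^2AM\Lambda .
\]
We sum over $t$, using $\sum_t\eta\alpha_t\le1$ and $T\eta^2=n^{-2}$. Since
$\ip{\sigma_T}{\sigma_T}\ge(1-\alpha_T)^2\ip{\bar\gamma}{\bar\gamma}$ and
$\alpha_T\le e^{-n}\le n^{-2}$, we obtain
\[
\ip{\bar\gamma}{\bar\gamma}\le\ip{\sigma_0}{\sigma_0}+2\Delta+\frac{3A\Lambda}n
\le\sum_{i\ne j}P_{ij}\,c(\widetilde y_i,\widetilde y_j)
+\Lambda e_1+2\Delta+\frac{3A\Lambda}n .
\]

\item Under $\bar\gamma$ we have $\EE w\le Z(\widetilde Y)+1/n$. Hence
$\log\EE w\le\widetilde bZ(\widetilde Y)-1-\log\widetilde b+B/n$, where
$B/n\le K^{-1/2}$. It follows that
\[
\cL(\bar\gamma)\le h+\Psi_P(\widetilde Y,\widetilde b)
+\Lambda e_1+2\Delta+3A\Lambda/n+K^{-1/2}.
\]
We apply Lemma \ref{lem:norm} with $b=1/Z(Y)\ge1$. The numbers $b\,w(y_i,y_j)$ sum
to $n(n-1)$, so each logarithm in that lemma is at most $\Lambda$, and
\[
\sum_{i\ne j}P_{ij}\log\Big(1+\frac{b\,w(y_i,y_j)}B\Big)
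\le\sum_{i\ne j}P^\circ_{ij}\frac{b\,w(y_i,y_j)}B+\Lambda e_1
\le\frac A{\sqrt K}+\Lambda e_1 .
\]
By \eqref{eq:linear}, the claimed inequality holds with
\[
\Xi=2\Delta+2\Lambda e_1+e_2+\frac{A+1}{\sqrt K}+\frac{3A\Lambda+1}n .
\]
Lemmas \ref{lem:key} and \ref{lem:aff} bound its expectation. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Theorem \ref{thm:extension} gives $(L^*-L_n^*)_+\le\Xi$. For the other direction,
take $\gamma$ with finite loss, draw the pairs $(X_i,y_i)$ independently from
$\gamma$, and let $b=1/\EE w$. Then $\EE\Psi_{P^\circ}(Y,b)=\cL(\gamma)-h$. The
expected increase in Lemma \ref{lem:norm} with $W=P^\circ$ is at most $AM/B+1/n$.
After normalization $|c-\log\widetilde b|\le2\Lambda$, so \eqref{eq:linear} gives
\[
L_n^*\le\cL_n(\widetilde Y)\le
h+\Psi_{P^\circ}(\widetilde Y,\widetilde b)+2\Lambda e_1+e_2 .
\]
Taking expectations and then the infimum over $\gamma$ yields
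$\EE L_n^*\le L^*+C\log n/\sqrt K$. The theorem follows from
$|L_n^*-L^*|=(L_n^*-L^*)+2(L^*-L_n^*)_+$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
All constants in this proof are absolute. The construction has a scale $\Gamma$,
and $o(1)$ refers to $\Gamma\to\infty$ with everything else fixed.
\begin{enumerate}[(a)]
\item \emph{Construction.} Let $M\ge64$, $m=\lfloor M/8\rfloor$ and
$\theta\in[0.45,0.55]$. Take jointly orthonormal vectors $\mathbf f_s$ for
$s=1,\dots,8$, $\mathbf e_a$ for $a=1,\dots,2m$, and $\mathbf g_\omega$ for
$\omega\in[0,1]$. With probability $1-\theta$, a data point is a \emph{core point}
$\mathbf f_s+2\Gamma\mathbf e_a$ of cluster $a$. With probability $\theta$, it is a
\emph{bridge} $\mathbf f_s+\Gamma(\mathbf e_a+\mathbf e_{a'}+2\mathbf g_\omega)$
with $a\le m<a'$. All indices are independent and uniform, and we call $s$ the
mark. The space $\Omega$ is the set of these indices, and $\varrho$ is the squared
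distance. Every sample lies in a Euclidean space of dimension at most $n$.

We have $\varrho=2\cdot\mathbf 1\{s\ne s'\}+k\Gamma^2$. For two core points, $k=0$
within a cluster and $k=8$ otherwise. For a bridge and a core point, $k=6$ if the
cluster is one of the bridge's two and $k=10$ otherwise. For two bridges, $k\ge8$
almost surely. Define the \emph{group} of a core point to be the core points of its
cluster, and that of a bridge to be the core points of its two clusters. The group
of $x$ has measure in $[1.8/M,5.1/M]$. Its part with the same mark as $x$ has one
eighth of that measure, which lies in $[0.225/M,0.63/M]$.

For fixed $\beta>0$ and $\Gamma\to\infty$, the density proportional to
$e^{-\beta\varrho(x,\cdot)}$ tends to a density on the group that takes two values
with ratio $e^{-2\beta}$. The relative entropy of this limit increases strictly
with $\beta$, from at most $\log(M/1.8)$ to at least $\log(M/0.63)$. Hence
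$\beta(x)$ exists for large $\Gamma$ and converges to a point of a fixed compact
subset of $(0,\infty)$. This gives \eqref{eq:reg} with an absolute constant. Each
point lies in the groups of a set of measure $O(1/M)$, so $D$ is bounded too.

\item \emph{The population optimum.} We claim that for large $\Gamma$,
\begin{equation}\label{eq:popbounds}
\tfrac\theta2\log M-C\le L^*\le\tfrac\theta2\log M+\log\log M+C .
\end{equation}
Fix $\gamma$ and write $z=\EE w$. Since $p(x,x')\ge p(x'|x)/2$, symmetry gives
\[
\cL(\gamma)\ge\log(M/2)+\EE\big[p(X'|X)(c(y,y')+\log z)\big].
\]
If $0\le f(X,X')\le CM$ and $\EE f=u>0$, then Jensen's inequality gives
$\EE[f\cdot(c+\log z)]\ge-u\log(CM/u)$. Thus the pairs with $X'$ outside the group
of $X$ contribute at least $-o(1)$, uniformly in $\gamma$. The pairs with $X$ a
core point and $X'$ in its group contribute at least $-(1-\theta)\log M-C$.

For the remaining pairs, let $X$ be a random bridge. Draw $X'$ and $X''$
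independently from its row, conditioned on the core points of its first and second
cluster respectively. Draw locations $y,y',y''$ conditionally independently
according to $\gamma$. The triangle inequality shows that the larger of $c(y,y')$
and $c(y,y'')$ is at least $c(y',y'')-\log4$. Hence
\[
c(y,y')+c(y,y'')\ge c(y',y'')-\log4-\log\big(w(y,y')+w(y,y'')\big).
\]
The two clusters are independent, so $(X',X'')$ has density at most $C$ with
respect to $\mu\otimes\mu$. The pairs $(X,X')$ and $(X,X'')$ have density at most
$CM$. By Jensen's inequality, the right side has expectation at least
$-2\log z-\log M-C$. The row gives equal mass to the two clusters, so the remaining
pairs contribute at least $-\frac\theta2\log M-C$. Adding the contributions proves
the lower bound in \eqref{eq:popbounds}.

For the upper bound, assign the clusters to distinct points of the grid
$\{1,\dots,\lceil\sqrt{2m}\rceil\}^2$. On this grid $c\le\log M$, and each row sum
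of $w$ is at most $C\log M$. Place each core point with its cluster and each bridge
with its first cluster. Then $\EE w\le C\log M/M$ and
$\EE[pc]\le(\theta/2+o(1))\log M$. Since $h\le\log(CM)$, the claim follows.

\item \emph{The sample optimum.} Take $\theta=1/2$. Let $N_0$ and $N_1$ count the
other sample points in the group of $X_i$ with the same mark and with a different
mark. Call $i$ \emph{good} if $K/8\le N_0<K<N_0+N_1$. By Chernoff's bound, this
fails with probability at most $Ce^{-K/C}$. As in (a), a good row converges to a
two-valued distribution on the group, with values determined by $N_0$ and $N_1$.
Its entropy is $\log K$, so the larger value, taken on the points with the same
mark, is at least $1/K$.

Use the same grid, but place each bridge with whichever of its two clusters has
more mass in its limiting row. For a good bridge, condition on $X_i$, on $N_0$ and
$N_1$, and on the clusters of the $N_1$ points. The $N_0$ points fall in the two
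clusters according to independent fair coins. The difference of the two masses is
thus a constant plus a multiple of a sum of $N_0$ random signs. By symmetry and
Khintchine's inequality, its expected absolute value is at least
$K^{-1}\sqrt{N_0/2}\ge1/(4\sqrt K)$. A good bridge therefore sends expected mass at
most $\frac12-\frac1{8\sqrt K}+o(1)$ to other grid points, and a good core point
sends $o(1)$. For large $K$ and $\Gamma$,
\[
\EE\sum_{i\ne j}P_{ij}c(y_i,y_j)=\EE\,\frac1n\sum_{i\ne j}P_{j|i}c(y_i,y_j)
\le\Big(\frac14-\frac1{20\sqrt K}\Big)\log M .
\]
Let $n_a$ count the core points of cluster $a$ together with all bridges incident
to it. This is a binomial variable of mean $O(K)$, so
$\EE\sum_{i\ne j}w(y_i,y_j)\le C\log M\sum_a\EE n_a^2\le CnK\log M$. Every row has
entropy at least $\log K$, so by concavity $P$ has entropy at least $\log(nK)$.
Therefore
\[
\EE L_n^*\le\Big(\frac14-\frac1{20\sqrt K}\Big)\log M+\log\log M+C .
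\]
Together with \eqref{eq:popbounds}, this proves part (i).

\item \emph{Two distributions.} Divide $[0.45,0.55]$ into $\lceil\sqrt n\rceil$
equal intervals, and choose $\Gamma$ large enough for all their endpoints. For
large $M$, \eqref{eq:popbounds} shows that $L^*$ increases by at least
$(\log M)/40$ over the whole range. Two adjacent endpoints thus have values that
differ by at least $(\log M)/(40\lceil\sqrt n\rceil)$. The relative entropy between
the two laws of the sample is at most $0.01/(0.45\cdot0.55)$, so their total
variation distance is at most $1/2$. By the two-point inequality, every estimator
has expected error at least a quarter of that difference under one of them.
\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

We need the following bound, which is proved in \S\ref{sec:rad}. Throughout,
$s_1,s_2,\dots$ are independent uniform signs.

\begin{lemma}[Complexity of best responses]\label{lem:rad}
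Let $\tau$ be a measure on $\Omega$ of finite total mass $N\ge1/2$. Let
$a_1,\dots,a_m:\Omega\to[0,1]$ be measurable with $\int a_v\,d\tau\le1$. Let
$\cG\subset[0,\Lambda]^m$ consist of all vectors
\[
F_v=\min_{y\in\cY}\Big\{\int a_v(x)\,c(y,y')\,d\sigma(x,y')+R(y)\Big\},
\qquad v=1,\dots,m,
\]
where $\sigma$ is a measure on $\Omega\times\cY$ with first marginal at most
$\tau$, and $R:\cY\to[0,\Lambda]$ is lower semicontinuous with minimum zero. Then
\[
\EE\sup_{F\in\cG}\sum_{v=1}^ms_vF_v\le C\Lambda\sqrt{mN}\,\log^{3/2}(2+m/N).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:key}]
\begin{enumerate}[(i)]
\item Draw an independent second sample $X_1',\dots,X_n'$ with empirical measure
$\mu_n'$, and put $\tau=\mu+\mu_n+\mu_n'$. Enlarge the class \eqref{eq:F} by
allowing any first marginal at most $\tau$. The enlarged class is unchanged when
$X_v$ and $X_v'$ are exchanged. Hence, with suprema over this class,
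\[
\EE\Delta\le\frac1n\EE\sup_F\sum_{v=1}^n\big(F(X_v')-F(X_v)\big)
\le\frac2n\EE\sup_F\sum_{v=1}^ns_vF(X_v).
\]

\item Condition on both samples and let $d_v=\int p(X_v,x)\,d\tau(x)$. Split the
indices into $V_0=\{v:d_v\le1\}$ and $V_k=\{v:2^{k-1}<d_v\le2^k\}$ for $k\ge1$.
Put $u_k=2^k|V_k|/n$. For nonempty $V_k$, use Lemma \ref{lem:rad} with
$a_v=p(X_v,\cdot)/(AM)$ and the measure $2^{-k}AM\tau$. Its mass
$N=3\cdot2^{-k}AM$ is at least $1/2$, because $d_v\le3AM$.

The vector $(2^{-k}F(X_v))_{v\in V_k}$ belongs to the class $\cG$ of that lemma.
Indeed, its entries are at most $\Lambda$, so they do not change if we truncate
$2^{-k}R$ at $\Lambda$ and extend it by the value $\Lambda$ outside $S$. Since
$K\le n/M\le2K$, summing over $k$ gives
\[
\EE\Delta\le\frac{C\Lambda}{\sqrt K}\sum_{k\ge0}
\EE\big[\sqrt{u_k}\,\log^{3/2}(2+Ku_k)\big].
\]

\item Given $X_v$, the number $d_v$ is the sum of $\deg(X_v)$, one term at most
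$A$, and independent terms in $[0,A]$ with total mean at most $2\deg(X_v)$. Thus
$\EE d_v\le C$ and $\EE d_v^2\le CD$. It follows that $\sum_k\EE u_k\le C$ and
$\EE u_k\le CD2^{-k}$. Since $2+Ku_k\le(2+K)(1+u_k)$, we also have
$\EE\log^3(2+Ku_k)\le C\log^3K$. By Cauchy--Schwarz, the last sum is at most
$C\log^{3/2}K\sum_k\sqrt{\EE u_k}$. Finally,
$\sum_k\sqrt{\EE u_k}\le C\log^{1/2}(2D)$, by Cauchy--Schwarz for
$k\le\log_2(2D)$ and a geometric series for larger $k$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Corollary \ref{cor:threshold}}

\begin{proof}
Write $K=\lambda\log^2n\,(\log\log n)^3$. If $\lambda\to\infty$, then eventually
$\log K\le C\log\lambda\,\log\log n$. Hence
$\ep_{n,K}\le C\lambda^{-1/2}\log^{3/2}\lambda\to0$, and Theorem \ref{thm:upper}
applies. In the second regime $\log M\sim\log n$ and
$\log M/\sqrt K=\omega(\log\log n)$, so the bound of Theorem \ref{thm:lower}(i)
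diverges.
\end{proof}

\section{Proofs of the Auxiliary Lemmas}\label{sec:aux}

\subsection{Proof of Lemma \ref{lem:norm}}

\begin{proof}
Since $b,B\ge1$, we have $1/2\le\widetilde b\le B$. For a given pair, let $w$ and
$w'$ be the kernel values before and after line 2. Direct substitution gives
\[
\frac1{\widetilde bw'}=\frac1{bw}+\frac1B .
\]
Thus $\widetilde bw'\le bw$, and $c-\log b=-\log(bw)$ increases by exactly
$\log(1+bw/B)$. Line 3 puts all points in $\cY$ and increases no distance, so it
increases no value of $c$. A pair whose distance changes has a shortened gap
between its points, and so ends at distance at least $n$. Hence $\widetilde bZ$
increases by at most $B/n^2\le1/n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:aff}}

\begin{proof}
Condition on $X_i$ and put $\xi_j=p(X_j|X_i)/M$ for $j\ne i$. To bound $\EE e_1$,
it suffices to show that $\chi=\sum_j|P_{j|i}-\xi_j/K|$ has mean at most
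$C/\sqrt K$.
\begin{enumerate}[(i)]
\item In the nearest-neighbor case, the supports of the two rows are nested. Hence
$\chi=|N_0-K|/K$, where $N_0=\sum_j\xi_j$ is binomial with mean $K$. This gives
$\EE\chi\le K^{-1/2}$.

\item In the Gaussian case, consider $m_r=K^{-1}\sum_j\xi_j\log^r\xi_j$ for
$r=0,1,2$, and $m_*=K^{-1}\sum_j\xi_j^{1/2}$. Their means are $1$, $0$, at least
$1/A$, and at most $A$, respectively. Each has variance at most $C/K$, because the
square of each term in these four sums is at most $C\xi_j$. Let $\zeta$ be the sum
of their absolute deviations from their means, so that $\EE\zeta\le C/\sqrt K$. We
show that $\chi\le C\zeta$. Since $\chi\le2+\zeta$, we may assume that $\zeta$ is
below a small constant depending on $A$.

Let $a(t)=K^{-1}\sum_j\xi_j^t$ and $\psi=\log a$. The row with parameter
$t\beta(X_i)$ is $\xi_j^t/(Ka(t))$. Its entropy is $\log K+H(t)$, where
$H=\psi-t\psi'$ and $H'=-t\psi''$. For $t\in[3/4,5/4]$, $r\le3$ and $0<\xi\le A$,
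we have $\xi^t|\log\xi|^r\le C\xi^{1/2}$. So $a$ and its first three derivatives
are bounded there by $Cm_*\le C$. For small $\zeta$,
\[
a(1)\ge\frac12,\qquad
\psi''(1)=\frac{m_2}{m_0}-\frac{m_1^2}{m_0^2}\ge\frac1{2A},\qquad
|H(1)|=\Big|\log m_0-\frac{m_1}{m_0}\Big|\le4\zeta .
\]
Consequently $H'\le-1/(8A)$ on an interval around $1$ whose length depends only on
$A$. For small $\zeta$ this interval contains a zero $t$ of $H$, with
$|t-1|\le C\zeta$. This zero gives the calibrated row, and
\[
\chi\le|1-a(t)|+K^{-1}\sum_j|\xi_j^t-\xi_j|\le C\zeta .
\]

\item For $e_2$, let $f(z)=z\log(n(n-1)z)$. We have $|f'|\le C\log n$ on
$[n^{-4},A]$ and $|f|\le Cn^{-4}\log n$ on $[0,n^{-4}]$. Therefore
\[
\sum_{i\ne j}|f(P_{ij})-f(P_{ij}^\circ)|\le C(e_1+n^{-2})\log n .
\]
The sum $\sum_{i\ne j}f(P^\circ_{ij})$ is the $U$-statistic with kernel $p\log p$.
It has mean $h$ and variance at most
$\frac2n\EE(p\log p)^2\le\frac2n(1+AM\log^2(AM))\le C\log^2n/K$. \qedhere
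\end{enumerate}
\end{proof}

\subsection{Proof of Lemma \ref{lem:rad}}\label{sec:rad}

Write $\|F\|^2=\frac1m\sum_vF_v^2$. Let $\mathcal N(u)$ be the largest size of a
subset of $\cG$ whose pairwise distances in this norm exceed $u$. We use four
standard facts, all with absolute constants.
\begin{enumerate}[(F1)]
\item For $k$ independent points from a law $\lambda$ on $\RR^2$,
$\EE\sup_O|\#\{\text{points in }O\}-k\lambda(O)|^2\le Ck$, where $O$ ranges over
closed discs \citep[Theorems 2.6.7 and 2.14.1]{vaart}.
\item If $Q\ge V$, then $Q$ polynomials of degree at most two in $V$ real variables
take at most $(16eQ/V)^V$ sign patterns in $\{-,0,+\}^Q$ \citep{warren,goldberg}.
\item For every $u>0$, the convex $1$-Lipschitz functions on the unit disc that
vanish at the origin have a $u$-net in the supremum norm of size at most $e^{C/u}$
\citep{bronshtein}.
\item Dudley's bound \citep[Section 2.2]{vaart}: for every $u_0>0$,
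\[
\EE\sup_{F\in\cG}\sum_vs_vF_v\le
Cmu_0+C\sqrt m\int_{u_0}^\infty\sqrt{\log\mathcal N(u)}\,du .
\]
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:rad}]
If $m\le N$, the trivial bound $m\Lambda$ suffices. For $m>N$ we prove that, with
an absolute constant $C_1\ge1$,
\begin{equation}\label{eq:entropy}
\log\mathcal N(C_1\Lambda\delta)\le CN\delta^{-2}\log(2m/N)
\qquad\text{for }\sqrt{N/m}\le\delta\le1 .
\end{equation}
Since $\mathcal N(u)=1$ for $u\ge\Lambda$, the lemma then follows from (F4) with
$u_0=C_1\Lambda\sqrt{N/m}$.

Fix $\delta$ and put $\ep=\Lambda\delta$. Each coordinate $v$ will use about
$\delta^{-2}$ \emph{seeds} to approximate its integral and about $\delta^{-1}$
\emph{anchors} to locate its minimizer. Each anchor will store a description of $R$
of length about $\delta^{-1}$. Only relative positions will be recorded.

\begin{enumerate}[(i)]
\item \emph{Smoothed costs.} Let $g=\lceil\ep\rceil$ and $r_\ell=2^{g\ell}$, where
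$\ell$ runs from $0$ to the first index with $r_\ell\ge\operatorname{diam}\cY$.
There are at most $5\Lambda/g$ such scales. Put $q_0=0$ and $q_\ell=r_\ell/2$ for
$\ell\ge1$. Let $G_\ell(t)$ equal $\log(1+t)$ for $t\ge q_\ell^2$, and continue it
by its tangent line for $t<q_\ell^2$. Set $c_\ell(u)=G_\ell(|u|^2)$ for
$u\in\RR^2$. This function increases with $|u|$ and satisfies
\begin{gather}
\log(1+|u|^2)\le c_\ell(u)\le\log\big(1+\max(|u|,q_\ell)^2\big),
\label{eq:sandwich}\\
|\nabla c_\ell(u)|\le\frac4{\max(r_\ell,|u|)},\qquad
c_\ell(u)-\frac{4|u|^2}{r_\ell^2}\ \text{ is concave}.\label{eq:smooth}
\end{gather}
The gradient bound follows from $\nabla c_\ell(u)=2u/(1+\max(|u|,q_\ell)^2)$.
Concavity holds because $G_\ell$ is an infimum of affine functions with slopes at
most $4/r_\ell^2$. Also $q_\ell\le2^{g-1}\operatorname{diam}\cY$ and
$g-1\le\ep\le\Lambda$. Hence $0\le c_\ell(y-y')\le3\Lambda$ for $y,y'\in\cY$.

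\item \emph{A random approximation.} Draw independent Poisson processes on
$\Omega$: the anchors $I$ with intensity $\tau/\delta$ and the seeds $J$ with
intensity $\tau/\delta^2$. Repeated points are treated as distinct. Give each point
$x$ an independent uniform number in $[0,1]$, and put it in $I_v$ (respectively
$J_v$) if that number is at most $a_v(x)$. We call these data the \emph{skeleton}.
Their law does not depend on $(\sigma,R)$. By Markov's inequality, with probability
at least $17/20$,
\begin{equation}\label{eq:sizes}
|I|\le20N/\delta,\qquad|J|\le20N/\delta^2,\qquad
\sum_v|I_v||J_v|\le20m/\delta^3 .
\end{equation}

Now fix $(\sigma,R)$. Write $\sigma(dx,dy)=\tau(dx)\pi(x,dy)$ for a sub-probability
kernel $\pi$. Independently, each point $x_j$ of the skeleton receives a location
$y_j$ according to $\pi(x_j,\cdot)$ and is then called \emph{active}. With the
remaining probability it is inactive, and we set $y_j=0$. Let $I_v^+$ and $J_v^+$
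be the active points of $I_v$ and $J_v$. Their locations form Poisson processes
with intensities $\sigma_v/\delta$ and $\sigma_v/\delta^2$, where
$\sigma_v(dy)=\int_\Omega a_v(x)\sigma(dx,dy)$ has mass at most one. Define
\begin{equation}\label{eq:Ftilde}
\widetilde F_v=\min_{i\in I_v^+}\ \min_\ell\
\min_{|z|\le r_\ell,\ y_i+z\in\cY}
\Big\{\delta^2\sum_{j\in J_v^+}c_\ell(z+y_i-y_j)+R(y_i+z)\Big\},
\end{equation}
except that $\widetilde F_v=0$ if $I_v^+$ is empty or $\delta^2|J_v|>2$.

\item \emph{Its error.} We claim that
\begin{equation}\label{eq:approx}
\EE(\widetilde F_v-F_v)^2\le C\ep^2 .
\end{equation}
Let
\[
U_v=\sup_{y\in\cY,\,\ell}\Big|\delta^2\sum_{j\in J_v^+}c_\ell(y-y_j)
-\int c_\ell(y-y')\,d\sigma_v(y')\Big| .
\]
The integrands take values in $[0,3\Lambda]$, and their superlevel sets are
complements of closed discs or the whole plane. We integrate over levels and apply
(F1) conditionally on $|J_v^+|$, whose mean and variance are at most $\delta^{-2}$.
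This gives $\EE U_v^2\le C\Lambda^2\delta^2$.

Let $y^*$ attain the minimum that defines $F_v$. Let $r_*$ be its distance to the
nearest location in $I_v^+$, with $r_*=\infty$ if there is none. Let $W_v$ be the
$\sigma_v$-mass of the open disc of radius $r_*$ about $y^*$. If $W_v>u$, then the
smallest closed disc about $y^*$ of mass at least $u$ contains no point of $I_v^+$.
Hence $\PP(W_v>u)\le e^{-u/\delta}$ and $\EE W_v^2\le2\delta^2$.

Suppose that neither exception applies. The lower bound in \eqref{eq:sandwich}
gives $\widetilde F_v\ge F_v-U_v$. For the reverse inequality, choose the nearest
anchor $i$, take $z=y^*-y_i$, and let $\ell$ be the smallest scale with
$r_\ell\ge r_*$. Then $q_\ell\le2^{g-1}r_*$. By \eqref{eq:sandwich}, every $y'$
with $|y^*-y'|\ge r_*$ satisfies
\[
c_\ell(y^*-y')\le c(y^*,y')+(g-1)\log4\le c(y^*,y')+2\ep .
\]
The other points $y'$ have mass $W_v$. Thus
$\widetilde F_v\le F_v+U_v+2\ep+3\Lambda W_v$.

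It remains to treat the exceptions. Evaluating at a zero of $R$ gives
$0\le F_v\le\Lambda\sigma_v(\cY)$. If $I_v^+$ is empty, this bound equals
$\Lambda W_v$. The event $\delta^2|J_v|>2$ has probability at most $\delta^2$ by
Chebyshev's inequality, and on it the error is at most $\Lambda$. This proves
\eqref{eq:approx}.

\item \emph{Recording relative positions.} Fix a skeleton that satisfies
\eqref{eq:sizes}. We now construct a record that determines $\widetilde F$ to
within $C\ep$ in every coordinate. Its first part says which points are active,
and takes at most $40N/\delta^2$ bits.

Cut the plane by the circles $\log(1+|u|)=k\ep$ for $1\le k\le\lceil1/\delta\rceil$,
and by $\lceil4/\delta\rceil$ equally spaced lines through the origin. For each
pair $(i,j)\in\bigcup_vI_v\times J_v$, record the signs of the equations of these
curves at $u=y_i-y_j$. These are at most $Q=\lceil Cm\delta^{-4}\rceil$ polynomials
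of degree at most two, in at most $V=\lceil80N\delta^{-2}\rceil$ variables. We pad
to exactly these numbers, taking $C$ large enough that $Q\ge V$. Since
$Q/V\le C(m/N)^2$, (F2) bounds the logarithm of the number of records by
$CN\delta^{-2}\log(2m/N)$.

Suppose that two differences $u,u'$ have the same signs. Their values of
$\log(1+|\cdot|)$ differ by at most $\ep$, and their directions differ by at most
$\delta\le\ep$. For $|z|\le r_\ell$ and any $u''\in\RR^2$, \eqref{eq:smooth} gives
$|\nabla c_\ell(z+u'')|\le16/(1+|u''|)$. Integrating along a ray and then along a
circular arc, we obtain
\begin{equation}\label{eq:cell}
|c_\ell(z+u)-c_\ell(z+u')|\le32\ep
\qquad\text{for all }\ell\text{ and }|z|\le r_\ell .
\end{equation}

\item \emph{Recording $R$.} Fix an anchor $i$ and a scale $\ell$, and write
$r=r_\ell$. Let $\cH$ be the set of $(8/r)$-Lipschitz functions $f$ on the disc
$|z|\le r$ for which $f(z)-8|z|^2/r^2$ is concave. By \eqref{eq:smooth}, the sum
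over seeds in \eqref{eq:Ftilde} belongs to $\cH$ whenever $\delta^2|J_v|\le2$.
Define
\[
\mathcal T(f)=\min_{|z|\le r,\ y_i+z\in\cY}\{f(z)+R(y_i+z)\},\qquad
\widetilde R(z)=\sup_{f\in\cH}\{\mathcal T(f)-f(z)\}\quad(|z|\le r).
\]
We have $f+\widetilde R\ge\mathcal T(f)$ on the disc, and
$\widetilde R(z)\le R(y_i+z)$ whenever $y_i+z\in\cY$. Therefore
\begin{equation}\label{eq:transform}
\mathcal T(f)=\min_{|z|\le r}\{f(z)+\widetilde R(z)\}
\qquad\text{for all }f\in\cH .
\end{equation}
Since $0\in\cH$, we also have $0\le\widetilde R(0)\le\Lambda$. Suprema preserve
convexity and Lipschitz constants. Hence
$z\mapsto\widetilde R(rz)-\widetilde R(0)+8|z|^2$ is convex and $24$-Lipschitz on
the unit disc. By (F3), $\widetilde R$ can be recorded to accuracy $\ep$ with
$C(1/\ep+\log(2/\delta))$ bits. We do this for all anchors and scales. Since
$g\ge\max(1,\ep)$, the total number of bits is at most
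\[
\frac{20N}\delta\cdot\frac{5\Lambda}g\cdot C\Big(\frac1\ep+\log\frac2\delta\Big)
\le\frac{CN}{\delta^2}\log\frac2\delta\le\frac{CN}{\delta^2}\log\frac{2m}N .
\]
By \eqref{eq:cell} and \eqref{eq:transform}, two choices of activity, locations and
$R$ with the same complete record give vectors $\widetilde F$ that differ by at
most $C\ep$ in every coordinate.

\item \emph{Packing.} Take a finite subset of $\cG$ with pairwise distances greater
than $C_1\ep$, and fix a pair $(\sigma,R)$ for each member. Use one common random
skeleton, and draw the locations separately for each member. By \eqref{eq:approx}
and Markov's inequality, each member $F$ has probability at least $1/2$ that
\eqref{eq:sizes} holds and $\|\widetilde F-F\|\le C\ep$. Some outcome therefore has
these properties for at least half of the members. If $C_1$ is a large enough
absolute constant, these members have distinct records, by the triangle inequality.
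The counts in (iv) and (v) now give \eqref{eq:entropy}. \qedhere
\end{enumerate}
\end{proof}

\end{document}
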